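# Subquadratic Communication in Nonconvex Learning: What the Workers Can Find Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex empirical risk minimization on $n$ Gaussian samples in dimension $d$, with $n$ proportional to $d$. Examples are the negative perceptron, the binary perceptron and projection pursuit. In these problems good solutions exist well beyond the point where known algorithms find them, and exact lower bounds have required the algorithm to be stable under perturbations of the data. We prove an exact lower bound with no stability assumption. The samples are split among workers that have unlimited computing power and exchange $o(d^2)$ bits in any number of rounds. We show that such workers can reach exactly the training losses that message passing reaches in a constant number of steps. The same holds for streaming algorithms whose memory times number of passes is $o(d^2)$. The main tool converts an arbitrary protocol into a short sequence of matrix–vector queries.

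## I. Introduction

Fitting a model to random data is a basic test of what nonconvex optimization can do. Let $X$ be an $n\times d$ standard Gaussian matrix with $n/d\to\alpha$, and let $\Phi$ be the standard normal distribution function. The *negative perceptron* asks for a unit vector $W$ with all entries of $XW$ at least $\kappa<0$. For large $|\kappa|$, solutions exist up to $\alpha\approx\log|\kappa|/\Phi(\kappa)$, while linear programming finds them only up to $\alpha\approx1/\Phi(\kappa)$ [1]. Binary weights show a still wider gap [2], [3], [4].

Montanari, Zhong and Zhou [1] asked how other algorithms behave inside this gap. Montanari and Zhou [5] asked the general question: which empirical distributions of $XW$ can be found efficiently? Message passing gives inner bounds [5], [6]. An outer bound for all polynomial-time algorithms is out of reach, so unconditional results restrict either the *sensitivity* of the algorithm or its *resources*.

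The first kind of result uses the overlap gap property. Gamarnik, Kızıldağ, Perkins and Xu [4] rule out stable algorithms for the symmetric binary perceptron. Huang and Sellke [7] find the exact limit of Lipschitz algorithms for spin glasses, and Huang, Sellke and Sun [8] do so for perceptrons. These results cover gradient methods run for a bounded time. They do not cover methods that may be unstable, such as gradient descent run for $\sqrt d$ steps or a method that solves subproblems by exhaustive search.

The second kind of result bounds memory or communication and needs no stability [9], [10], [11]. These results concern the estimation of a hidden parameter, and they determine orders of growth. Their proofs limit what the algorithm learns about that parameter. In our problem there is no hidden parameter, and the algorithm may aim at any of exponentially many solutions.

In this work we answer the question of [5] exactly when the resource is communication or memory. The answer holds for any fixed number of neurons and describes the weights as well as the margins. For one neuron on the sphere it is an explicit convex set of distributions. As a consequence, no algorithm of this kind improves on linear programming for the negative perceptron by more than a constant factor in $\alpha$.

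## II. Orthogonal Message Passing

In this section we define the problem, the class of protocols, and the algorithm that turns out to be optimal in this class.

### A. Problem formulation

Fix $\alpha>0$ and an integer $m\ge1$. The matrix $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1)$ entries and rows $x_i$, and $n/d\to\alpha$. For a linear classifier, random $\pm1$ labels can be absorbed into the rows. A model with $m$ neurons has a weight matrix $W\in\mathbb R^{d\times m}$ with rows $W_j$. Its training loss is

$$\mathcal L(W)=\frac1n\sum_{i=1}^n\psi(W^Tx_i)+\frac1d\sum_{j=1}^d\rho(\sqrt d\,W_j),\tag{1}$$

where $\psi$ and $\rho$ are Lipschitz and need not be convex.

To treat all losses at once, define the *profile* $\pi(W)=(\mu,\nu,W^TW)$. Here $\mu$ and $\nu$ are the empirical laws of the rows of $XW$ and of $\sqrt d\,W$. The distance between two profiles is the sum of the two Wasserstein-1 distances and the Frobenius distance.

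### B. Data partition and communication

The rows are divided among workers in advance, and worker $v$ holds the block $X_v$. The workers post bits on a public board. The earlier bits determine who speaks next. Each bit is an arbitrary function of the speaker's data and the board, and the output $W$ is an arbitrary function of the board. Randomization is allowed.

We call a protocol *$\lambda$-limited* if each worker holds at most $\lambda d$ rows and at most $\lambda d^2$ bits are posted in total.

Both limits are needed. A worker that holds all the rows can search exhaustively. With $O(d^2)$ bits, the workers can post $X$ to any constant precision and then search exhaustively.

### C. Schemes and the algorithm

Call a term of a sequence of random variables *fresh* if it is $\mathcal N(0,1)$ and independent of the earlier terms of that sequence. A *scheme* consists of the following.

- A partition of $\{1,\dots,T\}$ into left steps $\mathsf L$ and right steps $\mathsf R$, and vectors $c_t\in\mathbb R^m$ for $t\in\mathsf R$.
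- A sequence $a_1,\dots,a_T$ whose terms in $\mathsf R$ are fresh and whose terms in $\mathsf L$ are orthonormal in $L^2$.
- A sequence $b_1,\dots,b_T$ whose terms in $\mathsf L$ are fresh and whose terms in $\mathsf R$ are orthonormal in $L^2$.

The first sequence describes a typical sample and the second a typical coordinate. Put

$$w=\sum_{t\in\mathsf R}b_tc_t,\qquad z=\sum_{t\in\mathsf R}a_tc_t+\frac1{\sqrt\alpha}\sum_{t\in\mathsf L}a_t\,E[b_tw].\tag{2}$$

The profile of the scheme is $(\mathrm{law}(z),\mathrm{law}(w),\sum_{t\in\mathsf R} c_tc_t^T)$. Let $\mathcal S$ be the closure of the set of all such profiles.

A scheme is carried out by Algorithm 1.

> **Algorithm 1: Orthogonal message passing**
>
> **Input:** steps $\mathsf L,\mathsf R$, vectors $c_t$, bounded Lipschitz functions $\varphi_t$, independent seeds $\omega_i,\omega'_j$.
>
> **For** $t=1,\dots,T$:
>
> - If $t\in\mathsf L$, form the vector with entries $\varphi_t(\omega_i,(g_{s,i})_{s\in\mathsf R,s<t})$. Orthonormalize it against the earlier $y_s$ to get $y_t\in\mathbb R^n$. Let $h_t$ be the part of $X^Ty_t$ orthogonal to the earlier $e_s$.
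> - If $t\in\mathsf R$, form the vector with entries $\varphi_t(\omega'_j,(h_{s,j})_{s\in\mathsf L,s<t})$. Orthonormalize it against the earlier $e_s$ to get $e_t\in\mathbb R^d$. Let $g_t$ be the part of $Xe_t$ orthogonal to the earlier $y_s$.
>
> **Return** $W=\sum_{t\in\mathsf R}e_tc_t^T$.

We define $g_t$ and $h_t$ in the same way for any interleaved orthonormal families $(y_t)_{t\in\mathsf L}$ and $(e_t)_{t\in\mathsf R}$. Then $Xe_t=g_t+\sum_{s\in\mathsf L}y_sh_s^Te_t$. Hence, if the columns of $W$ lie in the span of the $e_t$,

$$XW=\sum_{t\in\mathsf R}g_te_t^TW+\sum_{t\in\mathsf L}y_th_t^TW.\tag{3}$$

### D. Comparison to existing methods

Algorithm 1 and its analysis follow known lines. The conditioning argument is due to Bolthausen [12], and Montanari and Wu [13] use orthogonalized message passing. Stochastic control descriptions of what message passing and Lipschitz algorithms achieve appear in [5] and [8]. We expect $\mathcal S$ to agree with the set in [8] where both are defined, although we do not prove this. Our contribution is that no protocol with subquadratic communication leaves $\mathcal S$.

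For estimating a planted signal, message passing is known to be optimal among first-order methods with boundedly many steps [14]. In spiked matrix models it is also optimal among polynomials of sublinear degree [15]. Those results bound an estimation error, and they give no bound on the training loss (1).

Our proof adapts the density-restoring partitions that Göös, Pitassi and Watson [16] use to lift query lower bounds to communication. Girish, Sinha, Tal and Wu [17] clean up a protocol on Gaussian inputs by making the players reveal extra inner products, and we do the same. The additional difficulty here is that the restored data are only roughly Gaussian, and small errors could add up over order $d$ steps. We prevent this by querying the accumulated errors themselves, which makes later errors orthogonal to them.

## III. Optimality Analysis

We first show that every profile in $\mathcal S$ is attained. Next we reduce protocols to queries. Finally, we show that a protocol stays near $\mathcal S$ except with exponentially small probability.

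### A. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The symbol $\gamma$ denotes the standard Gaussian measure on the space at hand, and $S^r$ is the closed $r$-neighborhood of a set $S$. Constants $C$ depend only on $\alpha$ and $m$. We use three classical facts.

1. *Gaussian isoperimetry* [18]. We have $\gamma(S^r)\ge\Phi(\Phi^{-1}(\gamma(S))+r)$. We also use the usual concentration bounds for norms of Gaussian vectors and matrices. In particular, there is a constant $C_1$ such that $\Omega=\{\|X\|\le C_1\sqrt d\}$ has probability at least $1-e^{-d}$.
2. *Strassen's theorem* [19]. Suppose that $P(S)\le Q(S^r)+p$ for all closed $S$. Then $P$ and $Q$ have a coupling in which the distance exceeds $r$ with probability at most $p$.
3. *Talagrand's inequality* [20]. If a real random variable $U$ has a density and distribution function $F$, then $E\big(U-\Phi^{-1}(F(U))\big)^2\le2\,\mathrm{KL}(\mathrm{law}(U)\,\|\,\gamma)$.

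### B. Attainable profiles

**Theorem 1.** *For every $\pi\in\mathcal S$ and $\varepsilon>0$ there is an instance of Algorithm 1, with $T$ independent of $d$, such that $\mathrm{dist}(\pi(W),\pi)\le\varepsilon$ with probability tending to one. On $N$ workers it uses $O(1)$ rounds and $O(Nd\log d)$ bits.*

*Proof:* See Appendix A.

### C. From bits to queries

A *query run* of length $k$ is a family of random vectors $y_t,\xi_t\in\mathbb R^n$ and $e_t,\zeta_t\in\mathbb R^d$, for $t\le k$, with three properties.

- The sets $\mathsf L=\{t:y_t\ne0\}$ and $\mathsf R=\{t:e_t\ne0\}$ are disjoint, and the families $(y_t)_{t\in\mathsf L}$ and $(e_t)_{t\in\mathsf R}$ are orthonormal.
- $\xi_t$ is standard Gaussian and independent of $(y_s,\xi_s)_{s<t}$.
- $\zeta_t$ is standard Gaussian and independent of $(e_s,\zeta_s)_{s<t}$.

Thus $\xi_t$ and $\zeta_t$ are ideal answers to the queries $Xe_t$ and $X^Ty_t$.

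**Theorem 2.** *For every $\delta>0$ there is $\lambda>0$ such that the following holds for large $d$. Consider a $\lambda$-limited protocol whose output satisfies $|W|\le1$. There are an integer $k\le\delta d$, a set $\mathcal C$ of at most $e^{\delta d}$ sequences $(c_t)\in(\mathbb R^m)^k$, and a query run for each sequence, defined jointly with $X$. With probability at least $1-e^{-\lambda d}$, some sequence in $\mathcal C$ and its run satisfy*

$$|W-\tilde W|\le\delta,\quad\text{where }\tilde W=\sum_{t\in\mathsf R}e_tc_t^T,\tag{4}$$

$$\Big|XW-\sum_{t\in\mathsf R}\xi_tc_t^T-\sqrt d\sum_{t\in\mathsf L}y_tc_t^T\Big|\le\delta\sqrt d,\tag{5}$$

$$\sum_{t\in\mathsf L}\big|c_t-\tilde W^T\zeta_t/\sqrt d\big|^2\le\delta^2.\tag{6}$$

*Proof:* See Appendix B.

Together, (5) and (6) say that identity (3) nearly holds with ideal answers in place of $g_t$ and $h_t$.

### D. High-probability bound

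**Theorem 3.** *For every $\varepsilon>0$ there is $\lambda>0$ such that, for large $d$, every $\lambda$-limited protocol with output $|W|\le1$ satisfies*

$$P\big(\mathrm{dist}(\pi(W),\mathcal S)>\varepsilon\big)\le e^{-\lambda d}.$$

*Proof:* Take a small $\delta<1$, let $\lambda_0$ be given by Theorem 2, and put $\lambda=\min(\lambda_0,\delta)/2$. Suppose the probability exceeds $e^{-\lambda d}$.

On $\Omega$ the two laws in the profile have bounded second moments, so the profile lies in a fixed compact set. Cover this set by finitely many balls of radius $\varepsilon/4$. There are at most $3^k$ pairs $(\mathsf L,\mathsf R)$. Hence we can fix a sequence $c\in\mathcal C$, a pair $(\mathsf L,\mathsf R)$ and a ball so that the following event $\mathcal E$ has probability at least $e^{-4\delta d}$:

- the run of $c$ has steps $(\mathsf L,\mathsf R)$ and satisfies (4)–(6);
- $\pi(W)$ lies in the ball and is farther than $\varepsilon$ from $\mathcal S$.

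From now on we work under $P(\cdot\mid\mathcal E)$. Balls are convex, so the average $\bar\pi$ of $\pi(W)$ lies in the ball. Therefore $\mathrm{dist}(\bar\pi,\mathcal S)\ge\varepsilon/2$. We will contradict this by building a scheme close to $\bar\pi$.

Let $I$ be an independent uniform row index. For $t\in\mathsf L$ put $a_t=\sqrt n\,y_{t,I}$. These variables are orthonormal. For $t\in\mathsf R$, let $F_t$ be the conditional distribution function of $\xi_{t,I}$ given $I$ and $(y_s,\xi_s)_{s<t}$, and put $a_t=\Phi^{-1}(F_t(\xi_{t,I}))$. Then $a_t$ is fresh.

Conditioning on $\mathcal E$ costs relative entropy at most $4\delta d$. Apply the chain rule over $t$, superadditivity of relative entropy over the entries of $\xi_t$, and Talagrand's inequality. This gives

$$\sum_{t\in\mathsf R}E(a_t-\xi_{t,I})^2\le8\delta d/n.\tag{7}$$

In the same way, with a uniform coordinate $J$, put $b_t=\sqrt d\,e_{t,J}$ for $t\in\mathsf R$, and obtain fresh $b_t$ for $t\in\mathsf L$ with

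$$\sum_{t\in\mathsf L}E(b_t-\zeta_{t,J})^2\le8\delta.\tag{8}$$

After dropping the indices outside $\mathsf L\cup\mathsf R$, we have a scheme. Its variable $w$ is row $J$ of $\sqrt d\,\tilde W$, so $E[\zeta_{t,J}w]=E[\tilde W^T\zeta_t]/\sqrt d$. By (6), (8) and Cauchy–Schwarz,

$$\sum_{t\in\mathsf L}|c_t-E[b_tw]|^2\le C\delta.$$

Combining this with (5) and (7), row $I$ of $XW$ is within $C\sqrt\delta+o(1)$ of $z$ in $L^2$. Inequality (4) controls the other two parts of the profile. Thus $\mathrm{dist}(\bar\pi,\mathcal S)\le C\sqrt\delta+o(1)$, which is a contradiction for small $\delta$. ∎

The loss (1) is a Lipschitz function of the profile, and the vectors $c_t$ of a scheme can be rescaled. Theorems 1 and 3 therefore give the exact optimal loss.

**Corollary 4.** *Let $\mathcal L_*$ be the infimum of $E\psi(z)+E\rho(w)$ over schemes with $\sum|c_t|^2=1$, and let $\varepsilon>0$. Under the constraint $|W|=1$, Algorithm 1 reaches loss $\mathcal L_*+\varepsilon$ with probability tending to one. For some $\lambda>0$ and all large $d$, every $\lambda$-limited protocol reaches loss $\mathcal L_*-\varepsilon$ with probability at most $e^{-\lambda d}$.*

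## IV. Results for Perceptrons

In this section $m=1$. When the weights are constrained only to lie on the sphere, the attainable margin distributions have a simple form.

**Theorem 5.** *We have $(\mu,\nu,1)\in\mathcal S$ for some $\nu$ if and only if $\mu$ lies in the Wasserstein-1 closure of the laws of $Z_1+A$. Here $(Z_u)$ is a standard Brownian motion in some filtration $(\mathcal F_u)$, and $A$ is $\mathcal F_1$-measurable with*

$$EA^2\le\frac1\alpha,\qquad E\,\mathrm{Var}(A\mid\mathcal F_u)\le\frac{1-u}\alpha\quad\text{for }0\le u\le1.\tag{9}$$

*Proof:* See Appendix C.

The first condition in (9) corresponds to the Wasserstein outer bound of [21], which holds for every unit vector, whether or not it can be found. The second condition is the constraint on algorithms.

Say that a search problem *needs quadratic communication* if there is $\lambda>0$ such that, for large $d$, every $\lambda$-limited protocol solves it with probability at most $e^{-\lambda d}$.

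**Corollary 6.** *There is an absolute constant $C_*$ for which the following problems need quadratic communication.*

*(a) Finding a unit vector $W$ with $XW\ge\kappa$ entrywise, when $\kappa\le-2$ and $\alpha>C_*/\Phi(\kappa)$.*

*(b) Finding $W\in\{\pm d^{-1/2}\}^d$ with $\|XW\|_\infty\le\kappa$, when $0<\kappa\le1/8$ and $\alpha>C_*\kappa^2\log(1/\kappa)$.*

*Proof:* See Appendix D.

Part (a) matches the linear programming threshold of [1] up to a constant, while solutions exist up to a further factor of order $\log|\kappa|$. Part (b) has the same order as the bound of [4] for stable algorithms, while solutions exist up to $\alpha$ of order $1/\log(1/\kappa)$ [2], [3].

## V. Generalization to Bounded Memory

Consider an algorithm that reads the rows in order, makes $p$ passes, and keeps $s$ bits between consecutive rows. Its updates are arbitrary, and its output is a function of its final state.

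**Corollary 7.** *Theorem 3 and Corollaries 4 and 6 hold, with a smaller $\lambda$, for all such algorithms with $ps\le\lambda d^2$. Algorithm 1 runs with $p=O(1)$ and $s=O(d\log d)$.*

*Proof:* We use the standard reduction [22]. Cut the stream into a large constant number $N$ of blocks, one per worker. Each worker runs the algorithm on its block and posts the resulting state. This takes $Nps$ bits. Algorithm 1 stores $O(T)$ vectors and needs one pass for each product with $X$ or $X^T$. ∎

In particular, any method that keeps $O(d\log d)$ bits of state needs $\Omega(d/\log d)$ passes to improve on $\mathcal L_*$ by a constant. This covers finite-precision SGD, momentum methods, Langevin dynamics and simulated annealing, with any step sizes.

## VI. Conclusion

We determined which solutions of random nonconvex training problems can be found with subquadratic communication, or with a subquadratic product of memory and passes. They are the solutions that message passing finds in a constant number of steps. The result does not imply hardness for all polynomial-time algorithms, which may use quadratic memory. It assumes Gaussian data with no planted signal and a fixed number of neurons. Removing these assumptions is left for future work.

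## References

[1] A. Montanari, Y. Zhong and K. Zhou, "Tractability from overparametrization: The example of the negative perceptron," *Probab. Theory Relat. Fields*, 2024.

[2] B. Aubin, W. Perkins and L. Zdeborová, "Storage capacity in symmetric binary perceptrons," *J. Phys. A*, 2019.

[3] W. Perkins and C. Xu, "Frozen 1-RSB structure of the symmetric Ising perceptron," *STOC*, 2021.

[4] D. Gamarnik, E. Kızıldağ, W. Perkins and C. Xu, "Algorithms and barriers in the symmetric binary perceptron model," *FOCS*, 2022.

[5] A. Montanari and K. Zhou, "Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?" preprint, 2024.

[6] A. El Alaoui and M. Sellke, "Algorithmic pure states for the negative spherical perceptron," *J. Stat. Phys.*, 2022.[7] B. Huang and M. Sellke, "Tight Lipschitz hardness for optimizing mean field spin glasses," *FOCS*, 2022.

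[8] B. Huang, M. Sellke and N. Sun, announced work on the algorithmic threshold for random perceptron models.

[9] V. Sharan, A. Sidford and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *STOC*, 2019.

[10] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," arXiv:2204.07526.

[11] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, 2026.

[12] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

[13] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," preprint, 2022.

[14] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[15] D. Fu, C. Jones, Y. Sohn and A. S. Wein, "Degree-$o(n)$ optimality of approximate message passing," arXiv:2611.35830.

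[16] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[17] U. Girish, M. Sinha, A. Tal and K. Wu, "Fourier growth of communication protocols for XOR functions," *FOCS*, 2023.

[18] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[19] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 1965.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[21] A. Montanari and K. Zhou, "Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks," preprint, 2022.

[22] N. Alon, Y. Matias and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, 1999.

## Appendix A: Proof of Theorem 1

Take a scheme whose profile is close to $\pi$. By sampling from successive conditional laws, write each $a_t$ with $t\in\mathsf L$ as a function $\varphi_t$ of a seed and the earlier $a_s$ with $s\in\mathsf R$. Do the same for $b_t$ with $t\in\mathsf R$. Approximate these functions in $L^2$ by bounded Lipschitz functions, and orthonormalize them in order. This changes the profile by an arbitrarily small amount.

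Now run Algorithm 1. Before step $t$, let $U$ and $V$ be the spans of the earlier $y_s$ and $e_s$. Write $P_U$ for the projection onto $U$, and $P_U^\perp=I-P_U$. The algorithm has observed only mutually orthogonal projections of $X$, each chosen on the basis of earlier observations. So, given the past, $P_U^\perp XP_V^\perp$ is standard Gaussian on its space. Hence the new vector $g_t$ or $h_t$ differs from an independent standard Gaussian vector by $O_P(1)$ in norm.

Consider the matrix whose column $t$ is $\sqrt n\,y_t$ for $t\in\mathsf L$ and $g_t$ for $t\in\mathsf R$. We claim that it is within $o_P(\sqrt n)$ of a matrix with i.i.d. rows distributed as $(a_t)$. This follows by induction on $t$. The functions $\varphi_t$ are Lipschitz, and the orthogonalization corrections vanish by the law of large numbers. The same argument applies to the columns $\sqrt d\,e_t$ and $h_t$, with $(b_t)$ in place of $(a_t)$.

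In particular, $W^Th_t/\sqrt d\to E[b_tw]$ in probability. Substituting into (3) shows that $\pi(W)$ converges to the profile of the scheme.

Each step needs a bounded number of inner products and at most one product with $X$ or $X^T$. For these, each worker posts $O(d)$ numbers. With probability tending to one, $\Omega$ holds and the normalizing factors are of order $\sqrt d$. Each step then amplifies rounding errors by at most a polynomial in $d$, so $O(\log d)$ bits per number suffice. ∎

## Appendix B: Proof of Theorem 2

### A. A coupling lemma

**Lemma 8.** *Let $H$ be a random vector and $\mathcal A$ an event. Suppose that $P(H\in S,\mathcal A)\le e^\Delta\gamma(S^r)$ for all closed $S$. Then $H$ can be coupled with $G\sim\gamma$ so that*

$$P\big(|H-G|>r+4\sqrt\Delta\big)\le P(\mathcal A^c)+e^{-\Delta}.$$

*Proof:* If $\gamma(S^r)\le e^{-2\Delta}$, then $P(H\in S)\le P(\mathcal A^c)+e^{-\Delta}$. Otherwise $\gamma(S^r)\ge\Phi(-2\sqrt\Delta)$, and isoperimetry gives $\gamma(S^{r+4\sqrt\Delta})\ge1-e^{-\Delta}$. In both cases the hypothesis of Strassen's theorem holds. ∎

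### B. Construction of the run

Condition on the protocol's randomness, so that the protocol is deterministic. Let $B\le\lambda d^2$ be its number of bits. Choose a constant $\eta$ that is small in terms of $\delta$, and put $\theta=\eta^3$. Taking $\lambda\le\eta$, merge workers so that each holds between $\eta d$ and $3\eta d$ rows. There are then $N\le C/\eta$ workers. Put $\ell=4mN$.

Let $\mathcal C$ consist of the sequences $c_1,\dots,c_k\in\eta k^{-1/2}\mathbb Z^m$ with $\sum|c_t|^2\le(C_1+6)^2$. Set $c_t=0$ for $t>k$. A volume comparison gives $|\mathcal C|\le(C/\eta)^{km}$. We take $k$ to be a small constant multiple of $d$, so that $k\le\eta d$ and $|\mathcal C|\le e^{\theta d/4}$. The constant $\lambda$ is chosen last.

Fix $c\in\mathcal C$. We extend the protocol by extra announcements and auxiliary random variables, which exist only in the analysis. The *history* is the record of all bits, announcements and auxiliary variables used so far.

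We maintain a subspace $V\subset\mathbb R^d$. For each worker $v$ we also maintain a subspace $V_v\subset V$ and a subspace $U_v$ of vectors supported on its rows. All of these start at zero. The matrices $X_vP_{V_v}$ and $P_{U_v}X_v$ are always public, so whenever $V_v$ or $U_v$ grows, worker $v$ announces the new part. Its *residual* is

$$R=P_{U_v}^\perp X_vP_{V_v}^\perp.$$

Each announcement depends only on one worker's data and the history. Therefore the workers' data stay independent given the history, and the conditional law of $X_v$ changes only during the turns of $v$.

As $V$ and the $U_v$ grow, we assign consecutive indices to orthonormal basis vectors. A new vector of $V$ is called $e_t$, with $t\in\mathsf R$. A new vector of some $U_v$ is called $y_t$, with $t\in\mathsf L$. Vectors that are never assigned are zero. We define $g_t$ and $h_t$ as in Section II-C.

A *frame* is a matrix with at most $m$ orthonormal columns. For a set $J$ of indices, $c_J$ is the matrix with rows $c_t^T$, and $O_J$ is a frame with the same column space as $c_J$. Thus $c_J=O_JO_J^Tc_J$. The matrices $e_J,y_J,h_J,\zeta_J$ have the corresponding vectors as columns.

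Each bit of the protocol is replaced by the following turn of its speaker.

> **Algorithm 2: One turn of worker $v$**
>
> Let $V^-$ be the current value of $V$. Let $J$ index the vectors $e_t$ that lie in $V$ but not in $V_v$.
>
> **1. Catch up.** If $J\ne\emptyset$, enlarge $V_v$ to $V$. This reveals $Re_JO_J$, where $R$ is the residual at the start of the turn. Couple $Re_JO_J$ with a standard Gaussian matrix $G$ whose columns lie in $U_v^\perp$. Record the *right error* $F=(Re_JO_J-G)O_J^Tc_J$. After every $\ell$-th right error of this worker, enlarge $U_v$ by the columns of the sum of its last $\ell$ right errors.
>
> **2. Speak.** Post the protocol's bit.
>
> **3. Restore.** Repeat the test below until it passes.
>
> **4. Index.** Assign indices first to a basis of the part of $U_v$ added in this turn, and call this index set $K$. Then assign indices to a basis of the part of $V$ added in this turn, and call these the *own* indices of $v$.
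>
> **5. Couple.** If $K\ne\emptyset$, couple $h_KO_K$ with a standard Gaussian matrix $G'$ whose columns lie in $(V^-)^\perp$. Record the *left error* $F'=h_KO_K-G'$. Enlarge $V$, but not $V_v$, by the columns of $F'$, and assign indices to the new part.

*The test.* Let $T_1,T_2,\dots$ list the maps $R\mapsto RO$ and $R\mapsto R^TO$. Here $O$ ranges over countable dense families of frames in $V_v^\perp$ and in $U_v^\perp$, respectively. Let $S_0$ be the whole residual space. Given the history, let $p_j$ be the density of the measure $P(T_jR\in\cdot\,,\,R\in S_{j-1})$ with respect to $\gamma$. Put

$$S_j=S_{j-1}\setminus\{R:\ p_j(T_jR)>e^{\theta d}\}.$$

If $R$ lies in every $S_j$, the worker announces "pass". Otherwise the test *fails*, and the worker announces the first $j$ with $R\notin S_j$, together with $T_jR$. There are two cases.

- If $T_jR=R^TO$, we enlarge $U_v$ by $O$.
- If $T_jR=RO$, we enlarge $V$ and $V_v$ by $O$, and then enlarge $U_v$ by the columns of $X_vO$.

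Each failure enlarges a subspace, so Step 3 terminates.

Suppose the test passes and that this outcome had conditional probability at least $e^{-\theta d}$. Then, given the new history,

$$\mathrm{law}(RO)\le e^{2\theta d}\gamma,\qquad\mathrm{law}(R^TO')\le e^{2\theta d}\gamma\tag{10}$$

for all frames $O$ in $V_v^\perp$ and $O'$ in $U_v^\perp$. This holds for the listed frames by construction, and for all frames by weak convergence. It also holds before the worker's first turn.

*The couplings.* In Step 1, $G$ is standard Gaussian given the history at the start of the turn. In Step 5, $G'$ is standard Gaussian given that history and $|K|$. Each is generated from the public matrix that it is coupled with, using independent randomness. We use the couplings of Lemma 8, chosen measurably, with the parameters given in part D. When the hypotheses stated there fail, we use the independent coupling.

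*The end of the run.* After the last bit, enlarge $V$ by the columns of $W$ and assign indices. Each worker then performs Step 1 once more, without enlarging $U_v$.

### C. The construction gives a query run

For each coupling in Step 1, define the block of $(\xi_t)_{t\in J}$ on the rows of $v$ as $GO_J^T$ plus an independent Gaussian on the complementary subspace, so that the block is standard Gaussian. Define $\zeta_K$ from $G'O_K^T$ in the same way. Fill all remaining entries of the $\xi_t$ and $\zeta_t$ with independent standard Gaussians. We call these added components *unused*. They remain standard Gaussian on their subspaces given $X$ and the entire history.

To check the independence properties, reverse the order of sampling. Draw all the $\xi_t$ first. In Step 1, read $G$ from its block, which has not been read before. Then draw the rest of the turn from its conditional law, using independent randomness. This produces the same joint law. The vector $y_s$ is determined before any column with index at least $s$ is read. So $\xi_t$ is independent of $(y_s,\xi_s)_{s<t}$.

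For $\zeta_t$, draw all the $\zeta_t$ first instead. In each turn draw $|K|$, then read $G'$, and then draw the rest of the turn. Within a turn, the indices in $K$ precede the new right indices. So $e_s$ depends only on columns with index below $s$, as required.

### D. Every run is good

Call the run *good* if it assigns at most $k$ indices, if $\|[\zeta_1,\dots,\zeta_k]\|\le2\sqrt d$, and if

$$\Big|\sum_{t\in\mathsf R}(g_t-\xi_t)c_t^T\Big|^2\le C\eta d,\tag{11}$$

$$\sum_K\big|O_KO_K^Th_K^TW-\zeta_K^TW\big|^2\le C\eta\log(1/\eta)\,d.\tag{12}$$

We show that each requirement fails with probability at most $\mathrm{poly}(d)\,e^{-\theta d}$. For the operator norm this is standard.

*Number of indices.* Let $D_v\ge1$ be the essential supremum of the conditional density of the residual of $v$ with respect to $\gamma$. Put $D=\prod_vD_v$, so that $D=1$ initially. There are three kinds of announcements.

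- Enlarging a subspace multiplies $D$ by at most $1/p$, where $p$ is the conditional density of the announced value with respect to $\gamma$. Here $E[1/p]\le1$.
- A bit of conditional probability $p$ multiplies $D$ by at most $1/p$. Here $E[1/p]\le2$.
- A pass of conditional probability $p$ multiplies $D$ by at most $1/p$. A failure, including the announcement of $T_jR$, multiplies $D$ by at most $1/p_j(T_jR)\le e^{-\theta d}$.

Let $Y$ count the failures so far. Then $D\,e^{\theta dY}2^{-\#\text{bits}-\#\text{tests}}$ is a nonnegative supermartingale. There are at most $B+Y$ tests. By Markov's inequality, with probability at least $1-e^{-d}$,

$$Y(\theta d-1)\le2B+d.$$

Let $T$ be the number of indices. Step 3 creates at most $mY$ indices of each kind. Each worker has at most $T$ right errors, so Step 1 creates at most $mNT/\ell=T/4$ left indices. Step 5 creates at most one right index for each left index. The end of the run creates at most $m$ indices. Therefore

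$$T\le3mY+T/2+m.$$

This gives $T\le k$ when $\lambda$ is small enough.

*Size of each error.* Except with probability $Be^{-\theta d}$, every pass has conditional probability at least $e^{-\theta d}$. In that case (10) holds at the start of every turn. In Step 1, the frame $e_JO_J$ lies in $V_v^\perp$ and is determined by the history. Apply Lemma 8 with $r=0$ and $\Delta=2\theta d$. Except with probability $e^{-2\theta d}$,

$$|F|^2\le32\,\theta d\,|c_J|^2.\tag{13}$$

For Step 5, let $R$ and $U_v$ have their values at the start of the turn. Then

$$h_KO_K=P_{V^-}^\perp R^T(y_KO_K),$$

and $y_KO_K$ is a frame in $U_v^\perp$. This frame may depend on $R$. So take an $\eta$-net $\mathcal M$ of such frames, with $|\mathcal M|\le(C/\eta)^{3\eta md}$. On $\Omega$, the matrix $h_KO_K$ is within $r=C_1\eta\sqrt d$ of $P_{V^-}^\perp R^TO'$ for some $O'\in\mathcal M$.

Except with probability $ne^{-\theta d}$ per turn, the realized value of $|K|$ has conditional probability at least $e^{-\theta d}$. By (10) and a union bound, Lemma 8 then applies given the history and $|K|$, with $\mathcal A=\Omega$ and $e^\Delta=e^{3\theta d}|\mathcal M|$. Averaging over the history, except with probability $e^{-d}+e^{-3\theta d}$,

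$$|F'|^2\le C\eta\log(1/\eta)\,d.\tag{14}$$

*Proof of (11).* Restrict attention to the rows of worker $v$. For an own index $t$, the vector $X_ve_t$ lies in the span of left vectors with smaller indices. So $g_t$ vanishes on these rows. Every other right index belongs to exactly one set $J$ of this worker, and there $g_t=Re_t$. Hence, on these rows, the sum in (11) equals the sum of the worker's right errors plus a contribution from unused components.

Split the worker's right errors into consecutive groups of $\ell$. The columns of each completed group sum are placed in $U_v$, and all later right errors have columns orthogonal to $U_v$. So the group sums are mutually orthogonal. By Cauchy–Schwarz within each group and (13),

$$\Big|\sum F\Big|^2\le\ell\sum|F|^2\le C\ell\theta d.$$

Summing over the workers gives $CN\ell\theta d\le C\eta d$.

Given the history, the unused contribution is the image of a standard Gaussian under a linear map of norm at most $C$. A set $J$ adds at most $k|c_J|^2$ to its expected squared norm, because only the component in $U_v$ contributes. An own index $t$ adds at most $3\eta d\,|c_t|^2$, and each index is an own index of at most one worker. Summing over the workers, the expected squared norm is at most $C(k+\eta d)$, since $\sum_v\dim U_v\le k$ and a set $J$ of worker $v$ in fact adds at most $\dim U_v\cdot|c_J|^2$. Gaussian concentration now gives (11).

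*Proof of (12).* We have

$$O_KO_K^Th_K^TW=O_KG'^TW+O_KF'^TW.$$

The columns of each left error are placed in $V$, and later left errors have columns orthogonal to $V$. So different left errors have orthogonal column spaces, and

$$\sum_K|F'^TW|^2\le\max|F'|^2\cdot|W|^2.$$

This is bounded by (14). The difference between $\zeta_K^TW$ and $O_KG'^TW$ involves only unused components. Given the history, these differences are jointly Gaussian, with covariance at most the identity and total expected squared norm at most $k$. Gaussian concentration gives (12).

Finally, take a union bound over $\mathcal C$. With probability at least $1-e^{-\theta d/2}$, the event $\Omega$ holds and all the runs are good. We take $\lambda\le\theta/2$ and work on this event.

### E. Choosing the coefficients

Let all runs use the same $X$ and the same auxiliary randomness. In Algorithm 2, the coefficient $c_t$ is used only after index $t$ has been assigned. So the vector with index $t$ depends on $c$ only through $c_1,\dots,c_{t-1}$. We can therefore choose $c$ one term at a time, using the protocol's actual output $W$.

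- For $t\in\mathsf L$, let $c_t$ be $W^Th_t/\sqrt d$, rounded to the grid.
- For $t\in\mathsf R$, let $c_t$ be $W^Te_t$, with each entry rounded up or down. Choose the directions so that $g_t(c_t-W^Te_t)^T$ has nonpositive inner product with the sum of the earlier terms of this form.

The rounding errors have total norm at most $\eta\sqrt m$. Since $|g_t|\le C_1\sqrt d$, the choice of directions also gives

$$\Big|\sum_{t\in\mathsf R}g_t(c_t-W^Te_t)^T\Big|^2\le C_1^2m\eta^2d.\tag{15}$$

We check by induction that the sequence, padded with zeros, stays in $\mathcal C$. Suppose this is true before $c_t$ is chosen. The corresponding run is good, so $t\le k$.

For each left block $K$ whose coefficients have all been chosen, $c_K=O_KO_K^Tc_K$ equals $O_KO_K^Th_K^TW/\sqrt d$ up to its rounding error. So (12) gives

$$\sum_K\big|c_K-\zeta_K^TW/\sqrt d\big|^2\le C\eta\log(1/\eta),\tag{16}$$

where the sum is over these blocks. Since $\|[\zeta_1,\dots,\zeta_k]\|\le2\sqrt d$, these blocks have total norm at most $3$ for small $\eta$. If $t$ is a left index, its block has norm at most $C_1+1$, because $\|h_K\|\le\|X\|$. The right coefficients have total norm at most $2$. So the sequence has norm at most $C_1+6$ after $c_t$ is chosen, which completes the induction.

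Now consider the final sequence and its run. The columns of $W$ lie in $V$, so $|W-\tilde W|\le\eta\sqrt m$ and identity (3) holds. Substitute (15), (11) and the definition of the left coefficients into (3). This bounds the left side of (5) by $C\sqrt{\eta d}$. Replacing $W$ by $\tilde W$ in (16) bounds the left side of (6) by $C\eta\log(1/\eta)$. For small $\eta$ these bounds give (4)–(6). ∎

## Appendix C: Proof of Theorem 5

The laws of $w$ have bounded second moments, and the coefficients of a scheme can be rescaled. So it suffices to compare the laws of $Z_1+A$ with schemes that have $\sum c_t^2=1$.

*From a scheme to (9).* Put $\beta_t=E[b_tw]$ for $t\in\mathsf L$, and let $A=\alpha^{-1/2}\sum_{t\in\mathsf L}\beta_ta_t$. For $t\in\mathsf L$ with $t>s$, the variable $b_t$ is independent of $b_1,\dots,b_s$. So Bessel's inequality gives

$$\sum_{t\in\mathsf L,\,t>s}\beta_t^2\le\sum_{t\in\mathsf R,\,t>s}c_t^2.\tag{17}$$

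Taking $s=0$ gives $EA^2\le1/\alpha$.

Assign to the right steps $s$ consecutive half-open time intervals of lengths $c_s^2$. Using independent Brownian bridges, build a Brownian motion $Z$ whose increments over these intervals are $a_sc_s$. Then $z=Z_1+A$. For $u$ in the interval of step $s$, let $\mathcal F_u$ be generated by $a_1,\dots,a_{s-1}$ and the path of $Z$ up to time $u$. Let $\mathcal F_1$ contain all the variables. By freshness, $Z$ is a Brownian motion in this filtration. By (17),

$$E\,\mathrm{Var}(A\mid\mathcal F_u)\le\frac1\alpha\sum_{t\in\mathsf L,\,t>s}\beta_t^2\le\frac{1-u}\alpha.$$

*From (9) to a scheme.* Take $M$ large. Let $G_1,\dots,G_{M-1}$ be the normalized increments of $Z$ on the grid of mesh $1/(M-1)$, and let $G_M$ be an independent standard Gaussian. For $j=1,\dots,M$, let $\mathcal H_j$ be generated by $\mathcal F_{(j-1)/(M-1)}$ and independent random signs $\sigma_1,\dots,\sigma_j$. Put $A_0=\sqrt{\alpha(M-1)/M}\,A$. Then (9) gives

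$$EA_0^2\le1,\qquad E\,\mathrm{Var}(A_0\mid\mathcal H_j)\le1-j/M.$$

We remove one orthonormal component from $A_0$ at a time. Given $A_{j-1}$, put

$$\bar A=E[A_{j-1}\mid\mathcal H_j],\qquad\beta_j=\min\big(M^{-1/2},(E\bar A^2)^{1/2}\big).$$

Let $f_j$ be $\beta_j\bar A/E\bar A^2$ plus the nonnegative multiple of $\sigma_j$ that makes $Ef_j^2=1$. If $\bar A=0$, take $f_j=\sigma_j$. Put $A_j=A_{j-1}-\beta_jf_j$.

The variable $f_j$ is $\mathcal H_j$-measurable, and $E[f_jA_{j-1}]=\beta_j$. By induction, $f_1,\dots,f_j$ are orthonormal and orthogonal to $A_j$. Moreover,

$$EA_j^2=EA_{j-1}^2-\beta_j^2=\max\big(EA_{j-1}^2-1/M,\ E\,\mathrm{Var}(A_0\mid\mathcal H_j)\big)\le1-j/M.$$

So $A_M=0$, which means that $A_0=\sum_j\beta_jf_j$.

Now alternate left and right steps, starting with a left step. Let $H_j,H_j'$ be independent standard Gaussians, and set

$$a_{2j-1}=f_j,\qquad a_{2j}=G_j,\qquad c_{2j}=M^{-1/2},$$

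$$b_{2j-1}=H_j,\qquad b_{2j}=\sqrt M\beta_jH_j+\sqrt{1-M\beta_j^2}\,H_j'.$$

This is a scheme with $E[b_{2j-1}w]=\beta_j$. Its margin variable is

$$z=\sqrt{1-1/M}\,(Z_1+A)+G_M/\sqrt M.$$

Letting $M\to\infty$ completes the proof. ∎

## Appendix D: Proof of Corollary 6

Suppose that one of the problems does not need quadratic communication. By Theorem 3, profiles of its solutions on $\Omega$ come arbitrarily close to $\mathcal S$. By compactness, $\mathcal S$ contains a limit $(\mu,\nu,1)$ of such profiles. We show that this bounds $\alpha$. In this appendix, constants $C$ are absolute.

*Part (a).* Here $\mu$ is supported on $[\kappa,\infty)$. By Theorem 5, there is a sequence of pairs $(Z,A)$ satisfying (9) with $E(\kappa-Z_1-A)_+\to0$. Put

$$s=|\kappa|,\qquad s'=s+1/s,\qquad f=\mathbf 1\{Z_1\le-s'\},\qquad p=Ef=\Phi(-s').$$

Then $p\ge\Phi(\kappa)/C$ and $E[Af]\ge p/s-o(1)$.

Let $f_u=E[f\mid\mathcal F_u]$. The quantity $Ef_u^2$ is the probability that two standard Gaussians with correlation $u$ both exceed $s'$. Consider their sum, and use that $\Phi(-x)e^{x^2/2}$ is decreasing. This gives

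$$Ef_u^2\le\Phi\big(-s'\sqrt{2/(1+u)}\big)\le p\,e^{-s^2(1-u)/4}.$$

Put $u_j=(1-j/s^2)_+$. By orthogonality of martingale increments and (9),

$$\begin{aligned}E[Af]&=p\,EA+\sum_{j\ge1}E\big[(A-E[A\mid\mathcal F_{u_j}])(f_{u_{j-1}}-f_{u_j})\big]\\&\le\frac p{\sqrt\alpha}+\frac{\sqrt p}{s\sqrt\alpha}\sum_{j\ge1}\sqrt j\,e^{-(j-1)/8}\le\frac{C\sqrt p}{s\sqrt\alpha}.\end{aligned}$$

Comparing the two bounds on $E[Af]$ gives $\alpha\le C/\Phi(\kappa)$.

*Part (b).* Here $\mu$ is supported on $[-\kappa,\kappa]$ and $\nu$ on $\{\pm1\}$. So there is a sequence of schemes with

$$\sum c_t^2=1,\qquad E|z|\le\kappa+o(1),\qquad E(w-\mathrm{sign}\,w)^2=2-2E|w|\to0.$$

Put $u=16\kappa^2\le1/4$. Let $s$ be the last right step with $\sum_{t\in\mathsf R,\,t\ge s}c_t^2\ge u$. Put $r=\sum_{t\in\mathsf L,\,t>s}\beta_t^2$, where $\beta_t=E[b_tw]$.

We first bound $r$ from below. Split $z$ into three parts: the terms before step $s$, the right terms from step $s$ on, and the later left terms. The second part is a centered Gaussian of variance at least $u$, and it is independent of the first part. The third part has second moment $r/\alpha$. Hence

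$$E|z|\ge\sqrt{2u/\pi}-\sqrt{r/\alpha}.$$

Since $\sqrt{2u/\pi}>3\kappa$, we eventually have $\sqrt r\ge2\kappa\sqrt\alpha$.

Next we bound $r$ from above. Put $w'=\sum_{t\in\mathsf R,\,t\le s}b_tc_t$. Then $E(w-w')^2<u$. So the event $\mathcal D$ that $w$ and $w'$ have different signs eventually has probability at most $2u$. The variable $H=r^{-1/2}\sum_{t\in\mathsf L,\,t>s}\beta_tb_t$ is standard Gaussian and independent of $w'$. Therefore

$$\sqrt r=E[H(w-\mathrm{sign}\,w')]\le2E[|H|\mathbf 1_{\mathcal D}]+o(1)\le Cu\sqrt{\log(1/u)}+o(1).$$

The two bounds on $r$ give $\alpha\le C\kappa^2\log(1/\kappa)$. ∎
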